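\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\allowdisplaybreaks

\title{How Many Vehicles Must Be Mistuned? Stability Margin Scaling Laws for Sparsely Mistuned Lattice Formations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a formation of $n^D$ double-integrator vehicles with relative position and absolute velocity feedback. The information graph is a square $D$-dimensional lattice with reference vehicles on one face. Mistuning the position gains of every vehicle is known to improve the stability margin by a large factor. We ask what can be achieved if only a fraction $\delta$ of the vehicles may be mistuned, each gain by a relative amount of at most $\eps$. The velocity gain is fixed, and $\eps$ is below a threshold that does not depend on $n$.

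We determine the optimal margin, over all choices of vehicles and gains, up to factors polylogarithmic in $1/(\eps\delta)$. It is of order $n^{-2}+\eps^2\delta^2$ for $D=1,2$ and of order $n^{-2}+\eps^2\delta$ for $D\ge3$. For $D\ge 3$ this order is reached by arranging the mistuned vehicles in thin channels. The main technical result is that no arrangement has a comparable effect for $D=2$; the proof uses complex analysis. For fixed $\eps$ we also obtain the scaling law for slabs, which changes from the two-dimensional to the three-dimensional one at a thickness of about $\delta^{-1/2}$.
\end{abstract}

\section{Introduction}

We consider a large group of vehicles that must hold a prescribed geometry while moving at constant velocity. Each vehicle feeds back its own velocity and its position relative to its neighbors in an information graph. The rate at which initial errors eventually decay is the stability margin of the closed loop.

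Hao, Barooah and Mehta~\cite{HBM} studied this margin when the graph is a $D$-dimensional lattice of side $n$ with reference vehicles on one face. With identical gains the margin is of order $n^{-2}$. They showed that it improves greatly under \emph{mistuning}: every vehicle raises its gain toward the reference face by $\eps$ and lowers the opposite gain by $\eps$.

This design changes the controller of every vehicle. In this paper we ask how many of the changes are needed. If only a fraction $\delta$ of the vehicles can be given non-nominal gains, which should they be, and what margin results? An obvious design spreads them evenly over layers parallel to the reference face. This dilutes the asymmetry from $\eps$ to $\eps\delta$. We show that dilution is nearly optimal for $D\le2$ and far from optimal for $D\ge3$.

\subsection{Related literature}

Mistuning of platoons was introduced in~\cite{BMH} and extended to lattices in~\cite{HBM}. Both papers expand a PDE model to first order in $\eps$ and obtain a margin of order $\eps/n$. The closest later result is that of Hao and Barooah~\cite{HB12}. They proved that for fixed $\eps$ the same design has a margin at least of order $\eps^2$, uniformly in $n$ and $D$. This is the lower bound in the case $\delta=1$ of our problem. Heterogeneous gains without asymmetry do not change the $n^{-2}$ law~\cite{HB10,HB12}. The effect of asymmetry on disturbance propagation is studied in~\cite{LFJ,HMHS}, that of dimension on coherence in~\cite{BJMP}, and that of the set of references on the convergence rate in~\cite{PS}. We are not aware of earlier scaling laws for the optimal margin under a bound on the number of mistuned vehicles.

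In the PDE model, mistuning is a drift. The principal eigenvalue of the Laplacian with drift has been optimized under a pointwise bound on the drift~\cite{HNR,HRR}, in which case the optimal drift has full strength almost everywhere. The dimension-dependent effect of altering a lattice random walk at a single site is studied in~\cite{DD}.

Our two-dimensional argument borrows the similarity principle of Carleman, Bers and Vekua~\cite{Vekua}, which writes the gradient of a solution of a planar elliptic equation in terms of the exponential of a Cauchy integral. This principle also underlies work on Landis' conjecture in the plane~\cite{KSW}. We use it to construct a test function for a discrete problem. Our general upper bound uses an inequality of Donsker--Varadhan type~\cite{DV}.

\subsection{Contributions of this paper}

There are two contributions.

First, for $D\ge3$ we give a sparse design whose margin is linear in $\delta$ up to logarithms, and we show that no design does better than linear. The design relies on the gains transverse to the direction of the reference face, which do not appear in the first-order formula of~\cite{HBM}.

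Second, we prove that for $D=2$ the margin is at most of order $n^{-2}+\eps^2\delta^2$ up to logarithms, whichever vehicles and gains are chosen. This is not a perturbative statement. A cluster of mistuned vehicles can have an effect that is exponential in its diameter, and the design for $D\ge3$ exploits exactly that. The planar bound covers all clustered and multiscale arrangements.

All results concern the state-space model and hold for finite $n$. We determine the powers of $\delta$. For $D\ge2$ the logarithmic factors in our upper and lower bounds do not match.

Section~\ref{sec:results} states the problem and the results, and Section~\ref{sec:model} collects facts about the closed loop. Upper bounds are proved in Section~\ref{sec:upper}, and the designs are analyzed in Section~\ref{sec:design}. Section~\ref{sec:disc} compares mistuned vehicles with additional reference vehicles.

\section{Problem statement and main results}\label{sec:results}

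\subsection{Problem statement}

The nodes of the information graph are the points $x=(j,y)$ with
\[
j\in\{0,\dots,n\},\qquad y\in Y=\prod_{d=2}^D\{0,\dots,n_d-1\}.
\]
Two nodes are neighbors, written $x\sim x'$, if they are at distance one. Nodes with $j=0$ are reference vehicles, and the other $N=n|Y|$ nodes are real vehicles. The graph is \emph{square} if every $n_d$ equals $n$. It is a \emph{slab of thickness $H$} if $D=3$, $n_2=n$ and $n_3=H$, where $1\le H\le n$. A slab of thickness one is the square two-dimensional lattice.

As in~\cite{HBM}, each coordinate of the position error of a real vehicle obeys
\begin{equation}\label{eq:dyn}
\ddot{\tilde p}_x=-\sum_{x'\sim x}k_{xx'}(\tilde p_x-\tilde p_{x'})-b_0\dot{\tilde p}_x ,
\end{equation}
and $\tilde p_x=0$ at the reference vehicles. All gains are positive. We choose the unit of time so that the nominal position gain is $k_0=1$.

\begin{definition}
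The \emph{stability margin} is $S=-\max\re s$, where $s$ ranges over the closed-loop eigenvalues. A vehicle $x$ is \emph{mistuned} if $k_{xx'}\neq1$ for some $x'$. For $0<\delta\le1$, a design is \emph{admissible} if all gains satisfy $|k_{xx'}-1|\le\eps$ and at most $\delta N$ vehicles are mistuned. The largest margin of an admissible design is denoted by $S^*$.
\end{definition}

\begin{assumption}\label{as:eps}
$0<\eps\le\min\{1/2,\ b_0/4\}$.
\end{assumption}

In the original units this reads $\eps\le\min\{k_0/2,\ b_0\sqrt{k_0}/4\}$, which holds in the numerical examples of~\cite{HBM}. The letters $c,C$ denote positive constants that depend at most on $D$ and $b_0$ and may change from line to line. We write
\[
\Lambda=\log\frac{e}{\eps\delta}.
\]

\subsection{Main result I: Square information graphs}

\begin{theorem}\label{thm:square}
Consider the formation~\eqref{eq:dyn} on a square $D$-dimensional lattice under Assumption~\ref{as:eps}. For all $n\ge1$ and $0<\delta\le1$,
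\begin{align*}
c\,(n^{-2}+\eps^2\delta^2)&\le S^*\le C\,(n^{-2}+\eps^2\delta^2) &&\text{if } D=1,\\
c\,(n^{-2}+\eps^2\delta^2)&\le S^*\le C\,(n^{-2}+\eps^2\delta^2\Lambda^{24}) &&\text{if } D=2,\\
c\,(n^{-2}+\eps^2\delta\Lambda^{-3})&\le S^*\le C\,(n^{-2}+\eps^2\delta) &&\text{if } D\ge3.
\end{align*}
\end{theorem}

Since $S^*$ is nondecreasing in $\delta$, this answers the question in the title.

\begin{corollary}
In the setting of Theorem~\ref{thm:square}, fix $\eps$ and $0<\tau<2$. As $n\to\infty$, the least number of mistuned vehicles with which $S\ge n^{-\tau}$ can be achieved is $Nn^{-\tau/2+o(1)}$ for $D\le2$ and $Nn^{-\tau+o(1)}$ for $D\ge3$.
\end{corollary}

For example, the $1/n$ law of~\cite{HBM} requires about $N^{1/2}$ mistuned vehicles for $D=1$, about $N^{3/4}$ for $D=2$, and about $N^{2/3}$ for $D=3$.

\subsection{Main result II: Slabs and the planar obstruction}

The next result describes the passage from two to three dimensions.

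\begin{theorem}\label{thm:slab}
Consider the formation~\eqref{eq:dyn} on a slab of thickness $H$ under Assumption~\ref{as:eps}. Let $\gamma=\min\{\delta,\ \delta^2H^2\}$. Then
\[
c\,(n^{-2}+\eps^4\gamma\Lambda^{-5})\le S^*\le C\,(n^{-2}+\eps^2\gamma\Lambda^{24}).
\]
\end{theorem}

For fixed $\eps$ the two bounds agree up to logarithms. The upper bound for thin slabs comes from the following statement. It restricts neither the number of mistuned vehicles nor the size of individual gains, but only the total change in the gains.

\begin{theorem}\label{thm:planar}
Let $0<\alpha\le1$, and consider~\eqref{eq:dyn} on a slab of thickness $H\le3/\alpha$. If the gains are positive and $\sum_x\sum_{x'\sim x}|k_{xx'}-1|\le\alpha n^2$, where $x$ ranges over the real vehicles, then
\[
S\le C\Big(n^{-2}+\alpha^2\log^{24}\frac e\alpha\Big).
\]
\end{theorem}

\section{Closed-loop dynamics}\label{sec:model}

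For a function $\phi$ on the nodes and a real vehicle $x$, put
\[
(\cL\phi)_x=\sum_{x'\sim x}k_{xx'}(\phi_x-\phi_{x'}).
\]
Let $L$ be the $N\times N$ matrix of $\cL$ on functions that vanish at the references. The closed-loop eigenvalues are the roots of
\begin{equation}\label{eq:char}
s^2+b_0s+\xi=0,\qquad \xi \text{ an eigenvalue of } L .
\end{equation}

We recall some standard facts~\cite[Chs.~2 and 6]{BP}. For a nonempty set $Q$ of real vehicles, the principal submatrix $L_Q$ is a nonsingular M-matrix, so $G_Q=L_Q^{-1}$ is entrywise nonnegative. The eigenvalue $\lambda_Q$ of $L_Q$ with least real part is real, and $1/\lambda_Q$ is the spectral radius of $G_Q$. For $L$ itself we denote this eigenvalue by $\lambda$. It has a positive eigenvector, and $\lambda\le\lambda_Q$ for every $Q$. The Collatz--Wielandt bounds give, for $\sigma>0$,
\begin{align}
\phi>0,\quad L\phi\ge\sigma\phi&\quad\Longrightarrow\quad\lambda\ge\sigma,\label{eq:super}\\
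0\ne\chi\ge0,\quad G_Q\chi\ge\sigma\chi&\quad\Longrightarrow\quad\lambda\le1/\sigma.\label{eq:sub}
\end{align}

\begin{lemma}\label{lem:basic}
For any positive gains:
\begin{enumerate}
\item[(a)] $S\le\min\{b_0/2,\ 2\lambda/b_0\}$;
\item[(b)] if the eigenvalues of $L$ are real, then $S\ge\min\{b_0/2,\ \lambda/b_0\}$;
\item[(c)] every entry of $G_Q$ is at most $1/\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
For real $\xi\ge b_0^2/4$, both roots of~\eqref{eq:char} have real part $-b_0/2$. For $0<\xi<b_0^2/4$, the larger root is $-2\xi/(b_0+\sqrt{b_0^2-4\xi})$. This gives (a) and (b). Column $x$ of $G_Q$, extended by zero, is annihilated by $\cL$ on $Q\setminus\{x\}$. By the maximum principle its largest entry is the diagonal one. A diagonal entry of a nonnegative matrix is at most its spectral radius, which gives (c).
\end{proof}

With nominal gains, $L$ is symmetric and $\lambda=4\sin^2\frac{\pi}{2(2n+1)}$. Hence
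\begin{equation}\label{eq:nominal}
S^*\ge c\,n^{-2}.
\end{equation}

\section{Limits on the stability margin}\label{sec:upper}

\subsection{Two elementary bounds}

\begin{proposition}\label{prop:elem}
Let $\eps\le1/2$. On any of the lattices above, an admissible design has $\lambda\le C(n^{-2}+\eps^2\delta)$. If $D=1$, then $\lambda\le C(n^{-2}+\eps^2\delta^2)$.
\end{proposition}

\begin{proof}
Let $L\phi=\lambda\phi$ with $\phi>0$, and let $f_{(j,y)}=j/n$. Then $\sum_xf_x^2\ge N/3$, and
\[
\lambda\sum_xf_x^2=\sum_x\sum_{x'\sim x}k_{xx'}f_x^2\,(1-\phi_{x'}/\phi_x).
\]
Group the right side by edges. An edge to a reference contributes at most $2n^{-2}$. By the arithmetic--geometric mean inequality, an edge between real vehicles contributes at most
\[
\big(\sqrt{k_{xx'}}f_x-\sqrt{k_{x'x}}f_{x'}\big)^2\le3n^{-2}+2\big(\sqrt{k_{xx'}}-\sqrt{k_{x'x}}\big)^2 .
\]
At most $DN$ edges contribute. The last term is at most $4\eps^2$, and it is nonzero on at most $2D\delta N$ edges. This proves the first bound.

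For $D=1$, let $\ell=\min\{n,\lfloor1/(\eps\delta)\rfloor\}$. There are at least $n/(2\ell)$ disjoint intervals of $\ell$ real vehicles. One of them, $Q$, contains at most $2\delta\ell\le2/\eps$ mistuned vehicles. The matrix $L_Q$ is self-adjoint for the weights defined by $w_{j+1}k_{j+1,j}=w_jk_{j,j+1}$. On $Q$ these weights vary by a factor of at most $(\frac{1+\eps}{1-\eps})^{2/\eps}\le C$. The Rayleigh quotient of $L_Q$ is therefore at most $C$ times the one for nominal gains. Thus $\lambda\le\lambda_Q\le C\ell^{-2}$.
\end{proof}

\subsection{The planar bound}\label{sec:planar}

We first describe the idea. We look for a function $W$ that is close to a prescribed one and is approximately a subsolution of $\cL$ however the mistuned gains are directed. In the continuum this suggests solving $\Delta W=2\beta|\nabla W|$, with $\beta$ dominating the mistuning. The cost of the correction is the mass of $\Delta W$, which appears to depend on how large $|\nabla W|$ becomes. In the plane it does not, because of the identity~\eqref{eq:residue} below.

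In a slab, the \emph{site} of the vehicle $(j,y_2,y_3)$ is $(j,y_2)$. After an integer translation we regard sites as Gaussian integers. In this subsection $x$ denotes a site, and $a_x$ is the sum of $|k-1|$ over all gains $k$ of the $H$ vehicles at that site.

\begin{proposition}\label{prop:planar}
There are absolute constants $A\ge1$ and $\ell_0$ with the following property. Let $\ell\ge\ell_0$ and $H\le\ell^2$, and suppose that every Gaussian integer with $|x|\le3\ell+1$ is a site of real vehicles. If the gains are positive and
\begin{equation}\label{eq:budget}
\sum_{|x|\le3\ell}a_x\le\frac{\ell}{(A\log\ell)^{12}},
\end{equation}
then $\lambda\le40/\ell^2$.
\end{proposition}

We prepare the proof with some notation. Here and in the Appendix, constants $C$ and $O(\cdot)$ are absolute and, in particular, independent of $A$. We choose $A$ large first and then $\ell_0$ large in terms of $A$. Integrals are with respect to area. Put
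\[
t=A\log\ell,\qquad h=t^2,\qquad\kappa=\frac1{t\ell},\qquad\Omega=\{z\in\mathbb C:|z|\le5\ell\}.
\]
Fix smooth radial functions $\chi_0,\zeta_0$ with values in $[0,1]$. The first is supported in the unit disc, with $\chi_0(0)=1$ and $\int\chi_0=1$. The second equals $1$ for $|z|\le4$ and has compact support in $|z|<5$. Let $\chi(z)=\chi_0(z/\ell)$ and $\zeta(z)=\zeta_0(z/\ell)$.

We replace the mistuning by a smooth, saturated version of it:
\[
K(z)=\frac1{h^2+|z|^2},\qquad P(z)=2t^{12}\sum_{|x|\le3\ell}a_xK(z-x),\qquad B=\frac1{t^3}\frac P{1+P}+\frac\kappa t .
\]
We have $|\nabla^iK|\le Ch^{-i}K$ for $i=1,2$, and the same follows for $P$ and $P/(1+P)$. Also $\int_\Omega K(\cdot-z)\le C\log\ell$ for $z\in\Omega$. Together with~\eqref{eq:budget}, this gives
\begin{equation}\label{eq:B}
|\nabla^iB|\le Ch^{-i}B\quad(i=1,2),\qquad\qquad\int_\Omega B\le C\ell/t^2 .
\end{equation}

Let $\bar\partial=\frac12(\partial_1+\mathrm i\partial_2)$. For compactly supported $\mu$ define
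\[
\cC\mu(z)=\frac1\pi\int\frac{\mu(w)}{z-w},\qquad\cN\mu(z)=\frac1{2\pi}\int\mu(w)\log\frac{|z-w|}\ell .
\]
For $\mu\in C^1$ these satisfy $\bar\partial\,\cC\mu=\mu$, $\Delta\cN\mu=\mu$ and $(\partial_1-\mathrm i\partial_2)\cN\mu=\frac12\cC\mu$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:fixed}
For each choice of sign there is $\omega=u+\mathrm iv\in C^2(\mathbb C)$ such that
\begin{equation}\label{eq:fixed}
\omega=\pm\,\cC(\beta e^{-\mathrm iv}),\qquad\text{where}\quad\beta=\zeta B-\frac{2\kappa\chi}{1+e^u},
\end{equation}
and such that on $\Omega$
\begin{equation}\label{eq:smooth}
|\nabla\omega|\le1,\qquad|\nabla\omega|^2+|\nabla^2\omega|\le CB/A .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:planar}]
Fix a sign and take $\omega$ from Lemma~\ref{lem:fixed}. By~\eqref{eq:B} and~\eqref{eq:smooth}, each of $B$ and $e^u$ varies by a bounded factor on any unit disc contained in $\Omega$. We use this repeatedly.

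\emph{Step 1: a mass identity.} Let $g=\pm e^\omega$. By~\eqref{eq:fixed}, $\bar\partial g=\beta e^u$, which is real. The function $g-\cC(\beta e^u)$ is entire and tends to $\pm1$ at infinity, so
\begin{equation}\label{eq:g}
\pm\exp\big(\pm\cC(\beta e^{-\mathrm iv})\big)=g=\pm1+\cC(\beta e^u).
\end{equation}
Comparing the coefficients of $1/z$ at infinity gives
\begin{equation}\label{eq:residue}
\int\beta e^u=\int\beta e^{-\mathrm iv}.
\end{equation}
Define the real function $W=\pm\re z+\cN(2\beta e^u)$. By~\eqref{eq:g}, $(\partial_1-\mathrm i\partial_2)W=g$. Hence $W\in C^3$, $|\nabla W|=e^u$ and $\Delta W=2\beta e^u$.

\emph{Step 2: the shape of $W$.} By~\eqref{eq:B}, $\int|\beta|\le C\ell/t^2+2\kappa\ell^2\le C\ell/t$. It follows from~\eqref{eq:fixed} that
\[
\kappa\int_\Omega|\omega|\le C\kappa\ell\int|\beta|\le C\ell/t^2 .
\]
Take real parts in~\eqref{eq:residue} and use $|e^u-\cos v|/(1+e^u)\le|\tanh(u/2)|+|v|\le2|\omega|$. We obtain
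\begin{equation}\label{eq:mass}
\int\zeta Be^u=\int\zeta B\cos v+2\kappa\int\chi\,\frac{e^u-\cos v}{1+e^u}\le C\ell/t^2 .
\end{equation}
Now write
\[
2\beta e^u=-2\kappa\chi+E,\qquad E=2\zeta Be^u-2\kappa\chi\tanh(u/2).
\]
The last two estimates give $\int|E|\le C\ell/t^2$. For $|w|\le3\ell+2$ we also have $|E(w)|\le C\ell/t^2$, by comparing $Be^u$ with its integral over the unit disc about $w$ and using $\kappa\le\ell/t^2$. Split the integral defining $\cN E(z)$ at $|w-z|=1$. For $|z|\le3\ell+1$ this yields
\[
|\cN E(z)|\le C\ell\,t^{-2}\log\ell=C\kappa\ell^2/A .
\]
Let $\Psi=\frac1{2\pi}\log|\cdot|*\chi_0$, so that $\cN\chi(z)=\ell^2\Psi(z/\ell)$. We conclude that
\begin{equation}\label{eq:shape}
W(z)=\pm\re z-2\kappa\ell^2\big(\Psi(z/\ell)+O(1/A)\big),\qquad|z|\le3\ell+1 .
\end{equation}

\emph{Step 3: the discrete inequality.} Regard $W$ and $\chi$ as functions of the vehicle that depend only on its site. Let $Q$ be the set of vehicles with sites $|x|\le3\ell$. We claim that
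\begin{equation}\label{eq:disc}
\cL W\le4\kappa\chi+\ell^{-10}\quad\text{on } Q .
\end{equation}

Suppose first that $a_x<t^{-4}$. Since $P(x)\ge2t^8a_x$, we have
\[
B(x)\ge\tfrac12t^{-3}\min\{1,P(x)\}\ge\tfrac12ta_x .
\]
By~\eqref{eq:smooth}, $|\nabla^3W|\le Ce^u(|\nabla\omega|^2+|\nabla^2\omega|)\le CBe^u/A$ on $\Omega$. Taylor's formula gives, for every vehicle at $x$,
\[
\cL W\le-\Delta W+\frac CABe^u+Ca_xe^u\le4\kappa\chi-\Big(2-\frac CA-\frac Ct\Big)Be^u\le4\kappa\chi ,
\]
where all functions are evaluated at $x$.

Suppose next that $a_x\ge t^{-4}$. We show that $W$ is almost constant near $x$. On the disc $|z-x|\le t^4$ we have $\zeta=1$ and $P\ge2t^8/(t^4+t^8)\ge1$. There $B\ge\frac12t^{-3}$ and $\beta\ge B-2\kappa\ge\frac14t^{-3}$. Let $I(\rho)=\int_{|z-x|\le\rho}|\nabla W|$. For $\rho\le t^4$ the divergence theorem gives
\[
I'(\rho)\ge\int_{|z-x|\le\rho}\Delta W\ge\frac{I(\rho)}{2t^3}.
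\]
By~\eqref{eq:mass}, $I(t^4)\le2t^3\int\zeta Be^u\le Ct\ell$. Hence $I(1)\le Ct\ell e^{-t/2}=Ct\ell^{1-A/2}$, and $|\nabla W|\le CI(1)$ on the unit disc about $x$. The four in-plane gains of a vehicle at $x$ sum to at most $4+a_x\le4+\ell$, and its other gains do not act on $W$. Thus $|\cL W|\le Ct\ell^{2-A/2}\le\ell^{-10}$. This proves~\eqref{eq:disc}.

\emph{Step 4: the eigenvalue.} Let $W_+$ and $W_-$ be the functions obtained from the two signs, and put
\[
\phi=\frac{W_++W_-}{4\kappa\ell^2}+\frac{\log2}{2\pi}=\frac{\log2}{2\pi}-\Psi(z/\ell)+O(1/A),
\]
where we used~\eqref{eq:shape}. Since $\chi_0$ is radial, $\Psi(z)=\frac1{2\pi}\log|z|$ for $|z|\ge1$. Since $\Psi$ is subharmonic, $\Psi\le0$ for $|z|\le1$. For large $A$ we therefore have $\phi\ge1/10$ on $|z|\le\ell$ and $\phi<0$ on $3\ell<|z|\le3\ell+1$. The second property and~\eqref{eq:disc} imply that, on $Q$,
\[
L_Q(\phi|_Q)\le\cL\phi\le2\ell^{-2}\chi+\ell^{-10}.
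\]
We may assume $\lambda\ge\ell^{-2}$. Apply $G_Q\ge0$, and use Lemma~\ref{lem:basic}(c) and $|Q|\le C\ell^2H\le C\ell^4$. This gives
\[
\phi\le2\ell^{-2}G_Q\chi+C\ell^{-4}\le2\ell^{-2}G_Q\chi+\tfrac1{20}\quad\text{on } Q .
\]
So $G_Q\chi\ge\ell^2/40$ wherever $\chi>0$, and hence $G_Q\chi\ge(\ell^2/40)\chi$ on $Q$. The result follows from~\eqref{eq:sub}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planar}]
Let
\[
\ell=\Big\lfloor\min\Big\{\frac n{20},\ \frac1{400\,\alpha\,(A\log(e/\alpha))^{12}}\Big\}\Big\rfloor .
\]
If $\ell$ is below a suitable absolute constant, the claim follows from $S\le b_0/2$. Otherwise $\ell\ge\ell_0$ and $H\le\min\{n,3/\alpha\}\le\ell^2$. The $n\times n$ array of sites contains at least $n^2/(400\ell^2)$ disjoint squares of side $10\ell$. On one of them,
\[
\sum_x a_x\le400\alpha\ell^2\le\ell\,(A\log\ell)^{-12},
\]
where we used the definition of $\ell$ and $\ell\le1/\alpha$. Apply Proposition~\ref{prop:planar} with the origin at a central site of this square, and then Lemma~\ref{lem:basic}(a).
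\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:square} and~\ref{thm:slab}]
Proposition~\ref{prop:elem} and Lemma~\ref{lem:basic}(a) cover square lattices with $D\ne2$ and slabs with $\delta H^2\ge1$. For a slab with $\delta H^2<1$, put $\alpha=6\eps\delta H=6\eps\sqrt\gamma$. An admissible design changes the gains by at most $\alpha n^2$ in total, and $\alpha H\le3$. If $\alpha\le1$, apply Theorem~\ref{thm:planar} and note that $\log(e/\alpha)\le\Lambda$. If $\alpha>1$, use $S\le b_0/2$. Taking $H=1$ gives the case $D=2$.
\end{proof}

\section{Sparse mistuning-based control design}\label{sec:design}

Throughout this section $q=(1+\eps)/(1-\eps)$, so that $e^{2\eps}\le q\le3$. A vehicle has \emph{forward bias} if its gain toward layer $j-1$ is $1+\eps$ and its gain toward layer $j+1$, if that layer exists, is $1-\eps$.

\subsection{Layers}

\begin{proposition}\label{prop:layer}
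Let $\eps\le1/2$ and $\ell=\lceil1/\delta\rceil$. Give forward bias to the vehicles whose coordinate $j$ is a multiple of $\ell$, and keep all other gains nominal. This design is admissible and has $S\ge c\,\eps^2\delta^2$.
\end{proposition}

\begin{proof}
The fraction of mistuned vehicles is $\lfloor n/\ell\rfloor/n\le\delta$. The matrix $L$ is the Kronecker sum of a symmetrizable tridiagonal matrix and the Laplacian of $Y$, so its eigenvalues are real. Put
\[
\rho=q^{-1/(2\ell)},\qquad d_j=q^{\lfloor(j-1)/\ell\rfloor}\rho^j,\qquad\phi_{(j,y)}=d_1+\dots+d_j .
\]
Then $d_{j+1}=q\rho d_j$ on the mistuned layers and $d_{j+1}=\rho d_j$ on the others. In both cases, and also for $j=n$, we get $(L\phi)_{(j,y)}\ge(1-\rho)d_j$. For $i\le j$ we have $d_i\le q\rho^{j-i}d_j$, so $\phi_{(j,y)}\le3d_j/(1-\rho)$. By~\eqref{eq:super}, $\lambda\ge(1-\rho)^2/3$. Finally $1-\rho\ge1-e^{-\eps/\ell}\ge\eps\delta/4$, and Lemma~\ref{lem:basic}(b) applies.
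\end{proof}

\subsection{Channels}

The operator $-\cL$ generates a random walk that is absorbed at the references, and $\lambda$ is its asymptotic absorption rate. We now build thin channels that capture the walk and carry it to the reference face. With spacing $\ell$, capture takes a time of about $\ell^2$ in both two and three dimensions, up to logarithms. But the channels occupy a fraction of about $1/\ell$ in two dimensions and only about $1/\ell^2$ in three.

Consider a slab and an integer $\ell$ with $1/\eps\le\ell\le n$, and let $\ell'=\min\{\ell,H\}$. Partition the cross-section $Y$ into rectangular cells, with between $\ell$ and $2\ell$ points along the first side and between $\ell'$ and $2\ell'$ along the second. Mark one point in each cell, and let $d(y)$ be the graph distance from $y$ to the nearest marked point. Put
\[
r=\big\lceil\eps^{-1}\log(2\ell)\big\rceil,\qquad V(y)=\max\{r-d(y),0\},\qquad T=\{y:d(y)\le r\}.
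\]
The \emph{channel design} gives forward bias to the vehicles $(j,y)$ with $y\in T$, keeps the other gains between layers nominal, and uses the transverse gains
\[
k_{(j,y)(j,y')}=1+\eps\big(V(y')-V(y)\big).
\]
All gains are within $\eps$ of $1$. Only vehicles with $y\in T$ are mistuned, and their fraction is
\begin{equation}\label{eq:fraction}
\frac{|T|}{|Y|}\le\frac{(2r+1)^2}{\ell\ell'}\le\frac{C\log^2\ell}{\eps^2\ell\ell'} .
\end{equation}
On a square lattice with $D>3$ we use the design for $H=n$ in the first three coordinates and nominal gains in the remaining directions. The fraction is unchanged.

\begin{proposition}\label{prop:channel}
Under Assumption~\ref{as:eps}, the channel design has $S\ge c/(\ell^2\log\ell)$.
\end{proposition}

\begin{proof}
\emph{Step 1: the cross-section.} Let $Z$ be a rectangle with at most $2\ell$ points per side. Its graph Laplacian has an orthonormal basis of cosine eigenvectors, indexed by pairs $(i,i')$ with $0\le i,i'<2\ell$. Their entries are at most $2|Z|^{-1/2}$ in modulus, and their eigenvalues are at least $(i^2+i'^2)/\ell^2$. The sum of $(i^2+i'^2)^{-1}$ over the nonzero pairs is at most $C\log\ell$. By the Cauchy--Schwarz inequality, for any $f$ and any $y,o\in Z$,
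\begin{equation}\label{eq:cell}
|Z|\,|f(y)-f(o)|^2\le C\ell^2\log\ell\sum_{\{y',y''\}\text{ edge of }Z}|f(y')-f(y'')|^2 .
\end{equation}

Let $w(y)=q^{V(y)}$ and $\|f\|_w^2=\sum_yw(y)|f(y)|^2$. The numbers $w(y)\,k_{(j,y)(j,y')}$ are symmetric in $y,y'$ and are at least $1$. So the transverse part of $L$ is self-adjoint for the weight $w$, and its quadratic form $\cE(f)$ dominates the unweighted sum of squared edge differences.

The marked point $o$ of a cell $Z$ has $w(o)=q^r\ge4\ell^2\ge|Z|$, and $w=1$ outside $T$. For $y\in Z\setminus T$ use $|f(y)|^2\le2|f(o)|^2+2|f(y)-f(o)|^2$ and~\eqref{eq:cell}. Summing over $y$ and over the cells gives
\begin{equation}\label{eq:poincare}
\|f\|_w^2\le3\|\mathbf 1_Tf\|_w^2+\Theta\,\cE(f),\qquad\Theta=C\ell^2\log\ell .
\end{equation}
We take the constant large enough that $\Theta\ge\ell^2\ge\eps^{-2}$.

\emph{Step 2: the spectrum of $L$.} Assume first that $D=3$. Let $\theta=\frac14\Theta^{-1/2}$, so that $\sinh\theta\le\eps$. Let $\xi$ be an eigenvalue of $L$. Write an eigenvector as $e^{\theta j}f_j(y)$, with $f_0=0$ and $\sum_j\|f_j\|_w^2=1$.

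For fixed $y$ put $\eps_y=\eps\mathbf 1_T(y)$ and
\[
m_-=(1+\eps_y)e^{-\theta},\qquad m_+=(1-\eps_y)e^\theta,\qquad m=\frac{m_-+m_+}2=\cosh\theta-\eps_y\sinh\theta .
\]
Then $m\ge3/4$, $1-m\le\eps_y$ and $|m_+-m_-|\le2\eps$. The part of $L$ that couples the layers acts on $f$ as $2f_j-m_-f_{j-1}-m_+f_{j+1}$ for $j<n$, and as $(1+\eps_y)f_n-m_-f_{n-1}$ for $j=n$. Multiply by $\bar f_j$ and sum over $j$. The real part of the result is
\begin{align*}
&m\sum_{j=1}^n|f_j-f_{j-1}|^2+2(1-m)\sum_{j<n}|f_j|^2+(1-m+\eps_y)|f_n|^2\\
&\qquad\ge\frac34\sum_{j=1}^n|f_j-f_{j-1}|^2+(2\eps_y\theta-2\theta^2)\sum_{j=1}^n|f_j|^2 .
\end{align*}
The imaginary part is $(m_+-m_-)\im\sum_j\bar f_j(f_{j-1}-f_j)$.

Now sum over $y$ with weight $w$ and add the transverse part. With $F=\sum_j\|f_j-f_{j-1}\|_w^2$, we obtain
\[
(\im\xi)^2\le4\eps^2F,\qquad\re\xi\ge\frac34F+\sum_j\big(\cE(f_j)+2\eps\theta\|\mathbf 1_Tf_j\|_w^2\big)-2\theta^2 .
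\]
Since $2\eps\theta\ge1/(2\Theta)$, the sum over $j$ is at least $1/(6\Theta)$ by~\eqref{eq:poincare}. Also $2\theta^2=1/(8\Theta)$ and $16\eps^2\le b_0^2$. Therefore
\begin{equation}\label{eq:parabola}
\re\xi\ge\frac1{24\Theta}+\frac3{b_0^2}(\im\xi)^2 .
\end{equation}
For $D>3$ the remaining coordinates add nonnegative real numbers to these eigenvalues, so~\eqref{eq:parabola} still holds.

\emph{Step 3: the closed loop.} Let $s=-\sigma+\mathrm i\eta$ solve~\eqref{eq:char}. Then
\[
\xi=b_0\sigma-\sigma^2+\eta^2-\mathrm i\eta(b_0-2\sigma).
\]
If $\sigma\le b_0/8$, then $3(b_0-2\sigma)^2\ge b_0^2$, and~\eqref{eq:parabola} gives $b_0\sigma\ge1/(24\Theta)$. Hence $S\ge\min\{b_0/8,\ 1/(24b_0\Theta)\}$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:square} and~\ref{thm:slab}]
By~\eqref{eq:nominal}, it suffices to obtain the second term in each bound. For $D\le2$ this is Proposition~\ref{prop:layer}. In the other cases let $R$ be a large absolute constant, and take
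\[
\ell=\Big\lceil\frac{R\Lambda}{\eps\sqrt\delta}\Big\rceil\quad\text{for a square lattice with } D\ge3,\qquad\ell=\Big\lceil\frac{R\Lambda^2}{\eps^2\sqrt\gamma}\Big\rceil\quad\text{for a slab}.
\]
Since $\gamma\ge\delta^2$, both choices satisfy $\log\ell\le(4+\log2R)\Lambda$. It is therefore enough to show $S^*\ge c/(\ell^2\log\ell)$. If $\ell>n$, this follows from~\eqref{eq:nominal}. If $\ell\le n$, it follows from Proposition~\ref{prop:channel} once we check that the fraction~\eqref{eq:fraction} is at most $\delta$.

For the square lattice, $\ell'=\ell$, and the fraction is at most $C(4+\log2R)^2R^{-2}\delta$. For the slab it is at most $C(4+\log2R)^2R^{-1}\sqrt\gamma/\ell'$. Here $\sqrt\gamma/\ell'\le\delta$, because $\sqrt\gamma/H\le\delta$ and $\sqrt\gamma/\ell\le\gamma\le\delta$. In both cases the fraction is at most $\delta$ for large $R$.
\end{proof}

\section{Discussion}\label{sec:disc}

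\subsection{Mistuned vehicles versus reference vehicles}

The margin can also be improved by using more reference vehicles~\cite{HBM}. Consider a square lattice with nominal gains and $\delta\le1/2$. Let $S^{\rm ref}$ be the best margin obtainable by turning at most $\delta N$ real vehicles into references. Then
\[
S^{\rm ref}\le C(n^{-2}+\delta^2)\ \ (D=1),\qquad S^{\rm ref}\ge\frac{c\,\delta}{\log(e/\delta)}\ \ (D=2),\qquad S^{\rm ref}\le C(n^{-2}+\delta)\ \ (D\ge3).
\]
These are discrete forms of classical estimates for perforated domains~\cite{RT}, and the proofs are short. For $D=1$, some run of at least $\frac14\min\{n,1/\delta\}$ consecutive vehicles remains real. For $D\ge3$, use the test vector $j/n$, set to zero at the new references, in the Rayleigh quotient. For $D=2$, let $\ell=\lceil\delta^{-1/2}\rceil$, place one reference in each cell of a partition with sides between $\ell$ and $2\ell$, and apply~\eqref{eq:cell}; if $\ell>n$, no new reference is needed.

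Compare this with Theorem~\ref{thm:square} for fixed $\eps$. For $D=1$ and $D\ge3$, mistuned vehicles are as effective as the same number of additional references, up to logarithms, although they receive no additional measurements. For $D=2$ and large $n$, the margin they achieve is smaller by a factor of about $\delta$. Two is the only dimension in which the exponents differ.

\subsection{Comparison to earlier work}

The bounds of~\cite{HBM,HB12} do not depend on $D$ once they are expressed in terms of $n$. Theorem~\ref{thm:square} shows that this is no longer so when mistuned vehicles are scarce. The role of the transverse gains does not contradict the first-order analysis of~\cite{HBM}. That analysis lets $\eps\to0$ on a given lattice, whereas a channel needs a width of at least $1/\eps$. Across that width a small transverse asymmetry compounds into the large weight $q^r$.

\section{Conclusion}

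We determined, up to logarithmic factors, the best stability margin of a square lattice formation in which only a fraction $\delta$ of the vehicles is mistuned. Apart from the nominal term $n^{-2}$, it is quadratic in $\delta$ in one and two dimensions and linear in $\delta$ in all higher dimensions. Evenly spaced layers are nearly optimal in the first case, and channels in the second.

We did not try to optimize the exponent $24$, and we do not know whether the logarithmic factors in Theorem~\ref{thm:square} can be removed. The exact dependence on $\eps$ for slabs is also open. Finally, the stability margin describes only asymptotic decay. Since asymmetry can amplify disturbances~\cite{HMHS}, the transient behavior of sparse designs needs separate study.

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
The proof is a fixed point argument. Let $M=B+\kappa$. For large $\ell$,
\begin{equation}\label{eq:M}
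M\le2t^{-3},\qquad M\le2tB .
\end{equation}
By~\eqref{eq:B}, $M$ varies by a bounded factor on discs of radius $h$. We also need
\begin{equation}\label{eq:conv}
\int_\Omega K(z-w)M(w)\le C\,M(z)\log\ell,\qquad z\in\Omega .
\end{equation}
This inequality holds with a constant function in place of $M$. One of $|z-w|$ and $|w-x|$ is at least $|z-x|/2$, so
\[
K(z-w)K(w-x)\le4K(z-x)\big(K(z-w)+K(w-x)\big).
\]
Hence the inequality holds for $P$, and therefore also for $\min\{1,P\}$. The last function is within a factor $2$ of $P/(1+P)$, and~\eqref{eq:conv} follows.

Let $\mathcal X$ be the set of complex $C^1$ functions $\omega$ on $\Omega$ that have Lipschitz gradient and satisfy
\[
|\omega|\le\ell,\qquad|\nabla\omega|\le h^{-1},\qquad|\nabla^2\omega|\le h^{-2}\ \text{ a.e.}
\]
This set is nonempty and convex, and it is compact in $C(\Omega)$ by the Arzel\`a--Ascoli theorem. For $\omega=u+\mathrm iv\in\mathcal X$, define $\beta$ as in~\eqref{eq:fixed} and put $\mu=\pm\beta e^{-\mathrm iv}$. This function has compact support in the interior of $\Omega$, and we extend it by zero.

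The functions $u\mapsto1/(1+e^u)$ and $v\mapsto e^{-\mathrm iv}$ are bounded together with their first two derivatives. The $i$-th derivatives of $\zeta$ and $\chi$ are at most $C\ell^{-i}\le Ch^{-i}$. With~\eqref{eq:B}, the product and chain rules give
\[
|\nabla^i\mu|\le Ch^{-i}M\quad\text{a.e.},\qquad i=0,1,2 .
\]
The derivatives of $\cC\mu$ up to order two are convolutions of a locally integrable kernel with bounded, compactly supported functions. Hence $\cC\mu\in C^2(\mathbb C)$.

Using a smooth cutoff at scale $h$, write $1/(\pi z)=\Gamma_1+\Gamma_2$. Here $\Gamma_1$ is supported in $|z|\le h$ with $\int|\Gamma_1|\le Ch$, and $\Gamma_2$ is smooth with $|\nabla^i\Gamma_2|\le Ch^{1-i}K$ for $i=1,2$. Put the derivatives on $\mu$ in the first convolution and on $\Gamma_2$ in the second. By~\eqref{eq:conv}, on $\Omega$,
\begin{equation}\label{eq:Cmu}
|\nabla^i\cC\mu|\le Ch^{1-i}M\log\ell,\qquad i=1,2 .
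\end{equation}
By~\eqref{eq:M}, $hM\log\ell\le2/A$, so the right side is at most $h^{-i}$ when $A$ is large. Also $|\cC\mu|\le C\ell t^{-3}\le\ell$ on $\Omega$. Thus $\omega\mapsto(\cC\mu)|_\Omega$ maps $\mathcal X$ into itself, and it is continuous in the supremum norm. Schauder's theorem gives a fixed point. Extending it to the plane as $\cC\mu$ gives~\eqref{eq:fixed}.

Finally, on $\Omega$ we have $|\nabla\omega|\le h^{-1}\le1$. Combining this with~\eqref{eq:Cmu} and~\eqref{eq:M} gives
\[
|\nabla\omega|^2+|\nabla^2\omega|\le Ch^{-1}M\log\ell\le Ct^{-1}B\log\ell=CB/A,
\]
which is~\eqref{eq:smooth}.
\end{proof}

\end{document}
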